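# Decentralized Navigation of Multi-Agent Systems with Collision Avoidance and Link Preservation under Polylogarithmic Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $N$ fully actuated spherical agents of radius $r$, with uncertain second order dynamics and bounded inputs. They must move between two formations in a ball of $\mathbb R^3$ without colliding and without stretching any prescribed link beyond the sensing range. Suppose that, in both formations, the links have a slack equal to a fixed fraction of the range and the agents have clearance $a$, no larger than this slack. Obstacles may be unknown, but must be small relative to $a$ and at least $a$ apart. The actuators must dominate gravity and the disturbance. We prove that $a/r\ge K(\ln N)^{5/3}$ then suffices for every such pair of formations and every link graph, where $K$ depends only on the slack fraction. A decentralized protocol with a common clock and shared random numbers never violates a constraint and, with high probability, completes the task in time linear in the travel distance. If the link graph is connected, repeating the protocol gives convergence with probability one. We also prove lower bounds for controllers that follow link-preserving paths computed from each agent's own endpoints. These need a range of order $rN^{1/3}$ if they are deterministic, and at least $r(\ln N)^{1/3-o(1)}$ if they are randomized.

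## 1. Introduction

Robots that depend on short range communication face two opposing constraints. Collision avoidance keeps them apart, and connectivity maintenance keeps designated pairs together. Each constraint has a long history in control, the first through navigation functions [1, 2] and the second through edge potentials and hybrid laws [3, 4]. With both present, it is not evident that a given formation can be reached at all, even by a central planner. Straight line motion preserves every link, but the rearrangement $p\mapsto -p$ sends the whole team through one point. Moving the agents one at a time, or along independent random detours, relieves the congestion and breaks the links.

In [5], Filotheou, Nikou and Dimarogonas ask for decentralized feedback laws that steer uncertain Lagrangian agents to their goals, under both constraints, from all feasible initial conditions. They define feasibility as the existence of an admissible motion. Their theorem assumes that a predictive control problem with a terminal constraint is solvable at time zero. It gives convergence to a neighborhood of the goal, for a disturbance bound that decays exponentially with the horizon. The certificates of [6] apply to a motion that has already been planned, and the decentralized planner of [7] is compared with a feasible solution that is assumed to exist. Deadlock of reactive controllers is analyzed in [8] and, for connected teams, addressed with foundation models in [9]. These works do not determine which pairs of formations can be joined.

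Guarantees from the geometry of the endpoints are known in computational geometry. Demaine et al. [10] reconfigure well separated labeled disks in time linear in the largest travel distance, without connectivity constraints. Fekete et al. [11] obtain the same order of time for sufficiently thick planar grid formations while keeping the occupied set connected. Both algorithms are centralized, and both allow an agent to leave its original neighbors.

This paper shows that polylogarithmic separation is enough to keep all prescribed links (Theorem 1). The hypotheses are link slack, small and separated obstacles, sufficient actuation, a common clock and shared randomness. No admissible motion is assumed to exist. The errors converge to zero, and the admissible disturbance does not depend on the number of agents or on the length of the maneuver. In an obstacle-free ball, the result implies that any two formations with spacing $Kr(\ln N)^{5/3}$ and links within range can be joined (Corollary 1). For comparison, gathering the team within one sensing range, where links impose no constraint, requires a range of order $rN^{1/3}$. We know of no earlier feasibility condition for arbitrary link graphs that is subpolynomial in $N$. Theorem 2 gives lower bounds for the class of controllers to which ours belongs.

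The method is to bend the initial and the final formation by two independent random fields with small Lipschitz constant, and to interpolate linearly between the bent formations. The Lipschitz bound protects the links. Randomness at every length scale keeps the local density polylogarithmic, and a local traffic rule handles the remaining encounters.

Several ingredients are borrowed. Random intermediate destinations are due to Valiant and Brebner [12], and our deterministic lower bound is an analogue of that of Borodin and Hopcroft [13]. Feige [14] used random Lipschitz maps to spread the vertices of a graph in his work on bandwidth. Our moment estimate is a discrete form of Berman's local nondeterminism [15]. The lower layers use the assignment rule of [16], a change of coordinates in the spirit of [17], and a boundary layer feedback as in [18].

Section 2 collects notation, and Section 3 states the problem. Section 4 presents the protocol and the main theorem, Section 5 gives the lower bounds, and Section 6 concludes. The longer proofs are in the appendices.

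## 2. Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\mathcal B(p,R)$ for a closed ball in $\mathbb R^3$, and $\mathbf 1=(1,1,1)$. A set is *$a$-separated* if its points are pairwise at distance at least $a$. From here on, $K$ and $c$ denote positive absolute constants that may change between occurrences.

**Property 1.** An $a$-separated subset of a ball of radius $R$ has at most $(2R/a+1)^3$ points. The ball can be covered by that many balls of radius $a$.

*Proof.* The first claim follows by comparing volumes. For the second, take a maximal $a$-separated subset. ∎

**Property 2** ([16]). Assign the points $y_i$ of an $a$-separated set to distinct points $y_i'$ of a finite $a$-separated set, so as to minimize $\sum_i\|y_i-y_i'\|^2$. Then the points $(1-t)y_i+ty_i'$ are $a/\sqrt2$-separated for all $t\in[0,1]$.

*Proof.* Exchanging two targets cannot lower the cost, so $(y_i-y_j)^\top(y_i'-y_j')\ge0$. The squared distance at time $t$ is therefore at least $((1-t)^2+t^2)a^2$. ∎

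**Property 3** (Lovász Local Lemma [19]). Consider finitely many events of probability at most $P$, each determined by some members of a family of independent random variables. Suppose that each event shares variables with at most $\Delta$ of the events, itself included. If $3P\Delta\le1$, then with positive probability none of them occurs.

## 3. Problem Formulation

### 3.1 System Model

There are $N\ge2$ agents in the workspace $W=\mathcal B(0,R)$. Agent $i$ is a ball of radius $r_i\le r$, with position $p_i$, Euler angles $q_i$, pose $x_i=(p_i,q_i)$ and generalized velocity $v_i\in\mathbb R^6$. As in [5],

$$
\dot x_i=J(q_i)v_i,\qquad \dot v_i=M_i(x_i)^{-1}\big[u_i-C_i(x_i,\dot x_i)v_i-g_i(x_i)\big]+w_i. \tag{1}
$$

Here $M_i$, $C_i$ and $g_i$ are the nominal inertia, Coriolis and gravity terms. The kinematic matrix $J$ is smooth and invertible on $\mathcal T=(-\pi,\pi)\times(-\frac\pi2,\frac\pi2)\times(-\pi,\pi)$. The input must satisfy $\|u_i\|\le\bar u_i$.

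The term $w_i$ collects disturbances and model errors. It is any measurable signal with $\|w_i\|\le\bar w_i$, and it may depend on the states and on the random numbers of the controller.

The sensing range is $d$. The static obstacles are balls, and $\mathcal O$ is the set of their centers. Agent $i$ starts at rest at $x_i^0=(p_i^0,q_i^0)$ and has the goal $x_i^1=(p_i^1,q_i^1)$. Fix a compact box $\Theta\subset\mathcal T$ and $\vartheta>0$ such that $\Theta$ contains the $\vartheta$-neighborhoods of all $q_i^0$ and $q_i^1$.

**Assumption 1** (Actuation). There are $\bar M,\bar C,\mu>0$ such that, for all $i$, $x\in W\times\Theta$ and $\|\dot x\|\le1$,

$$
\|M_i(x)\|\le\bar M,\qquad \|C_i(x,\dot x)\|\le\bar C,\qquad \|g_i(x)\|+\|M_i(x)\|\bar w_i+\mu\le\bar u_i .
$$

In words, each agent can hold its pose against gravity and the worst disturbance with some force to spare.

### 3.2 Objectives

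Let $\mathcal E$ be any set of unordered pairs of agents, called *links*. With a common sensing range, the setting of [5] is the case where $\mathcal E$ consists of all pairs initially within range. The agents must reach their goals and keep every link. The geometric hypotheses concern only the two formations and the obstacles.

**Assumption 2** (Separation). There are numbers $0<a\le\varepsilon<d$ such that, for $\nu=0,1$:

1. $\|p_i^\nu-p_j^\nu\|\ge a$ for all $i\ne j$;
2. $\|p_i^\nu-p_j^\nu\|\le d-\varepsilon$ for all $\{i,j\}\in\mathcal E$;
3. $\|p_i^\nu\|\le R-a$ and $\|p_i^\nu-o\|\ge a$ for all $i$ and $o\in\mathcal O$;
4. $\mathcal O$ is $a$-separated, and every obstacle has radius at most $a/100$.

Let $D\in[a,2(R-a)]$ be an upper bound on the travel distances $\|p_i^1-p_i^0\|$. Such a bound exists by items 1 and 3. Define

$$
\Gamma=\min\{N,D/a\},\qquad L=\max\{1,\lceil\log_2\Gamma\rceil\}.
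$$

Then $\Gamma\le2^L\le2\Gamma$ and $L\le K\ln N$.

**Assumption 3** (Information). Each agent knows its own nominal model and disturbance bound, its state in the inertial frame, its goal, and the common constants above. It exchanges messages without delay with the agents at distance less than $d$. It detects the obstacle centers within distance $a$. The agents share a clock and a source of random numbers that is independent of the formations.

No agent is given a map of the obstacles or the goal of another agent.

### 3.3 Problem Statement

**Problem 1.** Under Assumptions 1–3, design decentralized control laws such that:

1. $x_i(t)\to x_i^1$ and $v_i(t)\to0$ for every $i$;
2. no two agents ever touch;
3. $\|p_i(t)-p_j(t)\|<d$ for all $\{i,j\}\in\mathcal E$ and $t\ge0$;
4. no agent ever touches an obstacle or the boundary of $W$;
5. $q_i(t)\in\Theta$ and $\|u_i(t)\|\le\bar u_i$ for all $i$ and $t\ge0$.

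## 4. Proposed Solution

Section 4.1 reduces the problem to the construction of slow references. Section 4.2 constructs *guides*, which are paths that preserve the links and have low density, although they may collide. Section 4.3 turns the guides into collision-free references.

### 4.1 Error Dynamics

Let $\kappa\ge1$ bound $\|J\|$, $\|J^{-1}\|$ and the Lipschitz constant of $J^{-1}$ on $\Theta$. Set

$$
V=\min\Big\{\frac12,\frac{\mu}{\kappa(2\bar C+5\bar M)}\Big\},\qquad \bar e=\min\Big\{V,\frac r2,\frac\vartheta2\Big\},\qquad \eta(t)=\frac{\bar e}{3\kappa}\exp(-t/2).
$$

Given a reference $\hat x_i$, define $e_i=x_i-\hat x_i$, $\hat v_i=J(q_i)^{-1}(\dot{\hat x}_i-e_i)$ and $\sigma_i=v_i-\hat v_i$. The control input is

$$
u_i=g_i+C_iv_i+M_i\Big(\dot{\hat v}_i-(\bar w_i+V)\frac{\sigma_i}{\max\{\|\sigma_i\|,\eta(t)\}}\Big). \tag{2}
$$

The derivative $\dot{\hat v}_i$ depends only on the measured state and the reference.

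**Lemma 1.** Let $\hat x_i$ be a $C^2$ reference that starts at rest at $x_i^0$ and satisfies $\|\dot{\hat x}_i\|,\|\ddot{\hat x}_i\|\le V$. Suppose that its $\bar e$-neighborhood stays in $W\times\Theta$. Then, under (2), for all $t\ge0$,

$$
\|u_i(t)\|\le\bar u_i,\qquad \|e_i(t)\|,\ \|\dot e_i(t)\|\le\bar e\exp(-t/2).
$$

*Proof.* See Appendix A. ∎

### 4.2 Guide Paths

Set

$$
\lambda=\frac{\varepsilon}{16dL},\qquad h_l=\frac{2^la}{8}\quad(1\le l\le L),\qquad H=2\lambda h_L,\qquad \beta=\frac{H}{R-a}.
$$

Let $\varphi(y)=\prod_{k=1}^3\max\{0,1-|y_k|\}$. Let the vectors $\xi_{l,\zeta}$ be independent and uniformly distributed in $\mathcal B(0,1)$. Define the random field

$$
F(p)=\lambda\sum_{l=1}^L h_l\sum_{\zeta\in\mathbb Z^3}\varphi(p/h_l-\zeta)\,\xi_{l,\zeta}. \tag{3}
$$

At most $8L$ terms are nonzero at any point. The agents draw two independent copies $F^0,F^1$ of $F$ from their shared source. Agent $i$ computes

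$$
\tilde p_i^{\,\nu}=(1-\beta)p_i^\nu+F^\nu(p_i^\nu),\qquad\nu=0,1 .
$$

Its *guide* $\gamma_i:[0,3]\to\mathbb R^3$ is the piecewise affine path that takes the values $p_i^0,\tilde p_i^{\,0},\tilde p_i^{\,1},p_i^1$ at $s=0,1,2,3$.

**Lemma 2.** For every realization of the fields, $\|F^\nu\|\le H\le\Gamma a/32$ everywhere, and:

1. $\gamma_i$ stays in $\mathcal B(0,R-a)\cap\mathcal B(p_i^0,2D)$ and has speed at most $2D$;
2. $\|\gamma_i(s)-\gamma_j(s)\|\le d-3\varepsilon/4$ for all $\{i,j\}\in\mathcal E$ and all $s$;
3. $\|\gamma_i(s)-\gamma_j(s)\|\ge a/2$ for all $i\neq j$ and $s\in[0,1]\cup[2,3]$.

*Proof.* See Appendix B. ∎

It remains to control the density on the middle leg. The next lemma says that $F$ is unlikely to agree with any prescribed function at many separated points. Put

$$
A=L\,(704/\lambda)^3=K L^4(d/\varepsilon)^3 .
$$

**Lemma 3.** Let $P$ be an $a$-separated set of at most $(11\Gamma)^3$ points. For each $p\in P$, fix an arbitrary ball $B_p$ of radius at most $a$. Let $Z$ be the number of $p\in P$ with $F(p)\in B_p$. Then $\mathbb P(Z\ge3Ak)\le3^{-k}$ for every integer $k\ge1$.

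*Proof.* See Appendix C. ∎

For the rest of this section, assume $a\ge1920r$ and set

$$
\rho=\frac a{20},\qquad m=\Big\lfloor\frac{a}{1920\,r}\Big\rfloor,\qquad b=\frac{\rho}{4m}.
$$

Then $b\ge24r$ and $\rho\ge96r$. Call agent $i$ *crowded* if, for some $s\in[0,3]$, more than $m^3$ indices $j$, including $i$, satisfy $\|\gamma_j(s)-\gamma_i(s)\|\le2\rho$.

**Lemma 4.** If $k\ge1$ is an integer and $m^3\ge3Ak$, then each agent is crowded with probability at most $10^6\,\Gamma^7\,3^{-k}$.

*Proof.* See Appendix D. ∎

### 4.3 Decentralized Control Design

Each agent moves a *virtual position* $y_i$ along a lattice approximation of its guide.

**Itineraries.** Let $S=\lceil96D/\rho\rceil$ and $s_k=3k/S$ for $0\le k\le S$. By Lemma 2, consecutive samples $\gamma_i(s_k)$ are at most $\rho/16$ apart. Let $z_i^{6k}$ be a point of $\rho\mathbb Z^3$ nearest to $\gamma_i(s_k)$. Each coordinate of $z_i^{6k+6}-z_i^{6k}$ is then $0$ or $\pm\rho$.

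Let $f_0,f_1,\dots$ cycle through the six vectors of length $\rho$ parallel to the axes. Define the intermediate points $z_i^n$ by making each required coordinate change when its direction comes up. Then $z_i^{n+1}-z_i^n\in\{0,f_n\}$, and

$$
\|z_i^n-\gamma_i(s_k)\|\le\sqrt3\Big(\frac\rho2+\frac\rho{16}\Big)<\rho\qquad\text{for }6k\le n\le\min\{6k+6,6S\}. \tag{4}
$$

**Stations.** The *station* at $z\in\rho\mathbb Z^3$ is the cube $Q(z)=z+[-\rho/8,\rho/8]^3$. It contains the $m^3$ *slots*

$$
z-\tfrac\rho8\mathbf 1+b\,\{0,\dots,m-1\}^3 .
$$

Since $\rho=4mb$, all slots belong to the single lattice $\Lambda=-\frac\rho8\mathbf 1+b\mathbb Z^3$.

**Protocol.** In a *move*, virtual positions travel along straight segments during a common time interval of length $\tau$. All agents use the same fixed monotone $C^2$ time profile, whose first two derivatives vanish at both ends. An agent is either *active* or *halted*, and all agents are initially active.

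A *run* opens with one move from $p_i^0$ to a slot of $Q(z_i^0)$. Each step $n=0,\dots,6S-1$ then proceeds as follows.

1. An active agent halts if some agent within range halted in an earlier step.
2. Every remaining active agent with $z_i^{n+1}\ne z_i^n$ requests the station $Q(z_i^{n+1})$. If the occupants and requesters of a station together number more than $m^3$, all its requesters halt. Otherwise they are admitted.
3. In a first move, the admitted agents translate by $\frac b2\mathbf 1$. In a second move, they translate by $f_n$.
4. In a third move, the agents now in each station, whether active or halted, go to distinct slots of that station. They use the assignment of Property 2, with a fixed rule for ties.

In the final step $n=6S$, rule 1 is applied once more, and the agents that are still active move to $p_i^1$. The run *succeeds* if no agent halts. Messages contain only virtual positions, requests and halting flags.

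**References.** For each obstacle center $o$, let $c_o$ be a nearest point of $\rho(\mathbb Z^3+\frac12\mathbf 1)$, chosen by a fixed rule. Then $\|o-c_o\|<\rho$. Fix a $\frac12$-Lipschitz $C^2$ function $\chi:\mathbb R^3\to[0,1]$, supported in $\mathcal B(0,3)$, with $\chi(0)=1$. Define

$$
\Psi(y)=y+\sum_{o\in\mathcal O}\chi\Big(\frac{y-c_o}{\rho}\Big)(o-c_o).
$$

This map deforms the lattice so that each obstacle lies at the center of a cell. The position reference of agent $i$ is $\Psi(y_i(t))$. The orientation reference traverses the segment from $q_i^0$ to $q_i^1$ in finite time, from rest to rest, with a $C^2$ profile whose first two derivatives are at most $V/2$.

Every move has length at most $2\rho$. The first and second derivatives of $\Psi$ are at most $3/2$ and $K/\rho$. The position reference therefore has speed at most $K\rho/\tau$ and acceleration at most $K\rho/\tau^2$. We take $\tau=K\rho/\min\{V,\sqrt{Va}\}$, with $K$ large enough that both are at most $V/2$. A run then lasts

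$$
T=(18S+2)\tau\le\frac{KD}{\min\{V,\sqrt{Va}\}}. \tag{5}
$$

**Repetition.** By default, the virtual positions stay fixed after one run. If the link graph is connected, the agents may use the following *repeated protocol* instead. After a run, they remain at rest and relay the halting flags along the links for $N$ periods of length $\tau$. If anyone halted, they all replay their virtual paths backwards and begin a new run with fresh fields.

**Theorem 1.** There is an absolute constant $K_0$ with the following property. Suppose that Assumptions 1–3 hold and $a\ge1920r$.

1. Specifications 2–5 of Problem 1 hold for every realization of the fields and every admissible disturbance.

2. If $\delta\in(0,1)$ and
$$
\frac ar\ge K_0\,\frac d\varepsilon\,L^{4/3}\Big(\ln\frac N\delta\Big)^{1/3}, \tag{6}
$$
then, with probability at least $1-\delta$, the run succeeds for every admissible disturbance. In that case specification 1 holds, and $\|p_i(t)-p_i^1\|\le\frac r2\exp(-t/2)$ for all $i$ and $t\ge T$.

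3. If
$$
\frac ar\ge K_0\,\frac d\varepsilon\,L^{5/3}, \tag{7}
$$
then the same conclusion holds with positive probability. In particular, an admissible motion to the goal exists.

4. Suppose that the link graph is connected and the repeated protocol is used. Then item 1 remains true, and under either (6) or (7) specification 1 holds with probability one. Under (6) with $\delta=1/N$, the position references come to their final rest at the goals after an expected time of at most $4T$.

*Proof.* Appendix E verifies the constraints. Appendix F proves the statements on success and convergence. ∎

Since $L\le K\ln N$, the single condition $a/r\ge K(d/\varepsilon)(\ln N)^{5/3}$ implies both (7) and (6) with $\delta=1/N$. Without obstacles, the existence of a motion requires no link slack.

**Corollary 1.** There is an absolute constant $K_1$ with the following property. Consider two placements of $N\ge2$ labeled balls of radius at most $r$ in the interior of an obstacle-free ball $W$. Suppose that in both placements the centers are $a_0$-separated, with $a_0\ge K_1r(\ln N)^{5/3}$, and all links are shorter than $d$. Then a continuous collision-free motion inside $W$ joins the placements and keeps all links shorter than $d$.

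*Proof.* We may assume $a_0<d$. This is automatic if there is a link, and otherwise $d$ can be increased. Contract both sets of centers towards the origin by the factor $1/2$, which is an admissible motion. Since $a_0\le2R$, the contracted formations satisfy Assumption 2 with $a=a_0/4$ and $\varepsilon=d/2$. For large $K_1$, item 3 of Theorem 1 applies, for instance to double integrators. The position references of a successful run join the contracted formations, and they satisfy the estimates of Appendix E with zero tracking error. ∎

**Remark 1.** The time bound (5) does not depend on $N$, and linear growth in the travel distance is unavoidable under a speed limit. Also, $L\le1+\log_2(D/a)$. For bounded $D/a$, condition (7) therefore gives feasibility at a separation that does not grow with $N$.

**Remark 2.** Some bound on the obstacle size is necessary, however small the agents are. Surround an obstacle of radius $d$ by a triangulated sphere, with agents as vertices and links as edges. In an admissible motion, every point of a triangle is closer than $d$ to each of its vertices, so no triangle meets the obstacle center. The degree of the surface about that center is constant, and the team cannot be translated away. Thus item 4 of Assumption 2 has the right order when $a$ is comparable to $d$.

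## 5. Lower Bounds

In Section 4, each agent computes its guide from its own endpoints. We now show that every design of this kind needs randomness to achieve a subpolynomial range, and that even then it needs a logarithmic factor. There are no obstacles in this section, and we fix $a\le\min\{\varepsilon,d-\varepsilon\}$.

**Definition 1** (Guide rule). Given $N,D,R$, a *guide rule* assigns a continuous path $\Phi(\alpha,\omega;\cdot):[0,3]\to\mathbb R^3$ from $\alpha$ to $\omega$ to all $\alpha,\omega\in\mathcal B(0,R-a)$ with $\|\alpha-\omega\|\le D$. It must preserve every possible link: if $\|\alpha-\alpha'\|$ and $\|\omega-\omega'\|$ both lie in $[a,d-\varepsilon]$, then

$$
\|\Phi(\alpha,\omega;s)-\Phi(\alpha',\omega';s)\|\le d\qquad\text{for all }s .
$$

A *randomized guide rule* is a probability distribution on guide rules. A motion *follows* the rule if, for every $s$, there is an instant at which each agent $i$ is within $d$ of $\Phi(p_i^0,p_i^1;s)$.

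Section 4.2 defines a randomized guide rule, and every successful run follows it.

**Lemma 5.** Let $G$ be a translate of $a\{1,\dots,n\}^3$ contained in $\mathcal B(0,R-2a)$, and let $D\ge4na$. For every guide rule, there are at least $n/2000$ pairs in $G\times G$, with distinct starts and distinct goals, whose paths lie in one cube of side $2d$ at a common parameter $s$.

*Proof.* See Appendix G. ∎

**Theorem 2.** Let $N$ be sufficiently large, and let $R/a$ be sufficiently large in terms of $N$.

1. For $D=8000Na$, every deterministic guide rule has an instance satisfying Assumption 2 in which all $N$ guides lie in one cube of side $2d$ at some common parameter.
2. For some $D\le a\ln N$, every randomized guide rule has an instance satisfying Assumption 2 in which, with probability at least $1/2$, this happens to at least $c\ln N/\ln\ln N$ guides.

Consequently, agents of radius $r<d$ can follow a deterministic rule without collisions on all these instances only if $d/r\ge cN^{1/3}$. They can follow a randomized rule without collisions, with probability greater than $1/2$ on each instance, only if

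$$
d/r\ge c\,(\ln N/\ln\ln N)^{1/3}.
$$

*Proof.* See Appendix H. ∎

**Remark 3.** Take $a=\varepsilon=d/2$ and travel distances up to $a\ln N$. By (6), the ratio $d/r=K(\ln N)^{1/3}(\ln\ln N)^{4/3}$ suffices for success probability $3/4$. In this regime, the optimal ratio for randomized guide rules is therefore $(\ln N)^{1/3+o(1)}$. Theorem 2 says nothing about controllers outside Definition 1. Indeed, by (7), an admissible motion already exists when $d/r=K(\ln\ln N)^{5/3}$.

## 6. Conclusions

Under Assumptions 1–3, a polylogarithmic ratio of clearance to radius allows a team of any size to change formation while keeping every prescribed link. A decentralized protocol does so in time linear in the travel distance, with high probability, and its safety does not depend on the random draw.

The constants are large and have not been optimized, so the convergence conditions should be read as scaling laws. Dense formations and large obstacles are not covered. We have not determined the best exponent for long travel distances. It also remains open whether Corollary 1 holds with a constant in place of $(\ln N)^{5/3}$. By Theorem 2, a proof of this could not proceed by following a guide rule chosen independently of the formations with success probability above $1/2$.

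## Appendix A. Proof of Lemma 1

Drop the index $i$, and work on the maximal interval on which $x\in W\times\Theta$. Equations (1) and (2) give

$$
\dot e=-e+J\sigma,\qquad \dot\sigma=w-(\bar w+V)\frac{\sigma}{\max\{\|\sigma\|,\eta\}},
$$

with $e(0)=\sigma(0)=0$. At almost every time with $\|\sigma\|\ge\eta$, we have $\frac{d}{dt}\|\sigma\|\le-V<\dot\eta$. Hence $\|\sigma\|\le\eta$ throughout.

Integrating the first equation gives $\|e\|\le\frac23\bar e\exp(-t/2)$, and then $\|\dot e\|\le\bar e\exp(-t/2)$. The pose stays away from the boundary of $W\times\Theta$ and the velocity is bounded. The solution therefore exists for all time.

Finally, $\|\dot x\|\le2V\le1$ and $\|v\|\le2\kappa V$. Differentiating $\hat v$ gives $\|\dot{\hat v}\|\le\kappa(2V)^2+2\kappa V\le4\kappa V$. By Assumption 1,

$$
\|u\|\le\|g\|+\|M\|\bar w+(2\bar C+5\bar M)\kappa V\le\bar u .\qquad∎
$$

## Appendix B. Proof of Lemma 2

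The integer translates of $\varphi$ form a partition of unity. The $l$-th term of (3) therefore has norm at most $\lambda h_l$, and $\|F\|\le H$. Since $\lambda\le1/16$ and $h_L\le\Gamma a/4$, we have $H\le\Gamma a/32\le D/32$ and $\beta\le1/16$.

Inside a grid cell, each partial derivative of the $l$-th term is $\lambda$ times a convex combination of differences of two coefficients. Its norm is at most $2\lambda$. Thus $F$ has Lipschitz constant at most $2\sqrt3\lambda L\le\varepsilon/(4d)$.

For item 1, we have $\|\tilde p_i^{\,\nu}\|\le(1-\beta)(R-a)+H=R-a$ and $\|\tilde p_i^{\,\nu}-p_i^\nu\|\le2H$. Every leg has length at most $D+4H\le2D$, and all four vertices lie in $\mathcal B(p_i^0,2D)$. The claim follows by convexity.

For item 2, a link satisfies

$$
\|\tilde p_i^{\,\nu}-\tilde p_j^{\,\nu}\|\le\Big(1+\frac{\varepsilon}{4d}\Big)(d-\varepsilon)\le d-\frac{3\varepsilon}4 .
$$

The bound thus holds at $s=0,1,2,3$, and by convexity for all $s$.

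For item 3, the distance between two guides on an outer leg is at least $(1-\beta-\frac14)\|p_i^\nu-p_j^\nu\|\ge a/2$. ∎

## Appendix C. Proof of Lemma 3

Let $E_p$ be the event $F(p)\in B_p$. Fix distinct points $p_1,\dots,p_{n-1}\in P$, and let $E=E_{p_1}\cap\dots\cap E_{p_{n-1}}$. For $n=1$, this is the sure event.

For any other $p\in P$, let $l=l(p)$ be the largest index in $\{1,\dots,L\}$ such that $3h_l\le\|p-p_j\|$ for all $j<n$. It exists because $3h_1\le a$.

Let $\zeta$ be an integer point nearest to $p/h_l$. The coefficient $\xi_{l,\zeta}$ enters $F(p)$ with weight at least $\lambda h_l/8$. It affects $F$ only within distance $\frac{3\sqrt3}2h_l<3h_l$ of $p$, so $E$ is determined by the other coefficients. Given those coefficients, $F(p)$ is uniform on a ball of radius at least $\lambda h_l/8$. Therefore

$$
\mathbb P(E\cap E_p)\le\mathbb P(E)\Big(\frac{8a}{\lambda h_l}\Big)^3=\mathbb P(E)\Big(\frac{64}{2^l\lambda}\Big)^3 .
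$$

If $l(p)=l<L$, then $p$ lies within $6h_l=\frac34\,2^la$ of some $p_j$. By Property 1, there are at most $(n-1)(2\cdot2^l)^3$ such points. At most $|P|\le(11\cdot2^L)^3$ points have $l(p)=L$. Summing over $p$ gives

$$
\sum_{p\notin\{p_1,\dots,p_{n-1}\}}\mathbb P(E\cap E_p)\le\mathbb P(E)\Big[(n-1)L\Big(\frac{128}\lambda\Big)^3+\Big(\frac{704}\lambda\Big)^3\Big]\le nA\,\mathbb P(E).
$$

By induction, the sum of $\mathbb P(E_{p_1}\cap\dots\cap E_{p_k})$ over ordered $k$-tuples of distinct points is at most $k!\,A^k$. Equivalently, $\mathbb E\binom Zk\le A^k$. If $Z\ge3Ak$, then $\binom Zk\ge(Z/k)^k\ge(3A)^k$. Markov's inequality completes the proof. ∎

## Appendix D. Proof of Lemma 4

Fix $i$. By item 3 of Lemma 2, crowding can occur only at $s=1+t$ with $t\in[0,1]$. By item 1, it can involve only agents in

$$
I_i=\{j:\|p_j^0-p_i^0\|\le5D\}.
$$

Property 1 gives $|I_i|\le\min\{N,(11D/a)^3\}\le(11\Gamma)^3$.

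Write

$$
\gamma_j(1+t)=\bar\gamma_j(t)+(1-t)F^0(p_j^0)+tF^1(p_j^1),
$$

where $\bar\gamma_j(t)=(1-\beta)((1-t)p_j^0+tp_j^1)$ is deterministic. The random part has norm at most $H$, and $H/\rho\le\Gamma$.

*Reduction to finitely many events.* For $j\in I_i$, the set

$$
U_j=\{t\in[0,1]:\|\bar\gamma_j(t)-\bar\gamma_i(t)\|\le2\rho+2H\}
$$

is a deterministic closed interval, possibly empty. On $U_j$, the affine function $\gamma_j(1+t)-\gamma_i(1+t)$ has norm at most $2\rho+4H$. Divide each nonempty $U_j$ into $\lceil4+8H/\rho\rceil$ equal parts. On each part, that function changes by at most $\rho$. Let $U$ be the set of endpoints of all these parts. Then $|U|\le14\Gamma(11\Gamma)^3$.

Suppose that a set $I$ of more than $m^3$ agents witnesses crowding at $t$. Then $t\in U_j$ for every $j\in I$. Let $t'$ be the largest point of $U$ not exceeding $t$. For each $j\in I$, the points $t$ and $t'$ lie in a common part of $U_j$. Hence

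$$
\|\gamma_j(1+t')-\gamma_i(1+t')\|\le3\rho\qquad\text{for all }j\in I .
$$

For each $t'\in U$, fix a cover of $\mathcal B(\bar\gamma_i(t'),H)$ by at most $(3\Gamma)^3$ balls of radius $\rho$. One of them contains $\gamma_i(1+t')$. The concentric ball of radius $4\rho$ then contains $\gamma_j(1+t')$ for all $j\in I$. There are at most $14\cdot11^3\cdot27\,\Gamma^7\le10^6\Gamma^7$ pairs of a time $t'$ and such a ball, and all of them are deterministic.

*Probability of one event.* Fix such a pair. If $t'\le\frac12$, condition on $F^1$. The point $\gamma_j(1+t')$ lies in the given ball exactly when $F^0(p_j^0)$ lies in a fixed ball of radius $4\rho/(1-t')\le8\rho<a$. Apply Lemma 3 to $P=\{p_j^0:j\in I_i\}$. The probability that this happens for more than $m^3\ge3Ak$ agents is at most $3^{-k}$.

If $t'>\frac12$, condition on $F^0$ and use the goal positions in the same way. A union bound finishes the proof. ∎

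## Appendix E. Feasibility Analysis

The points $c_o$ are $18\rho$-separated, so the terms of the sum defining $\Psi$ have disjoint supports. The map $\Psi-\mathrm{id}$ is therefore $\frac12$-Lipschitz, and

$$
\|\Psi(y)-y\|\le\rho,\qquad \|\Psi(y)-\Psi(y')\|\ge\tfrac12\|y-y'\|,\qquad\Psi(c_o)=o. \tag{8}
$$

Also, $\Psi$ fixes every $p_i^\nu$, since $\|p_i^\nu-c_o\|\ge19\rho$.

The claims below are established together, by induction over the moves. By (4), the opening move takes the agents to distinct stations. Rules 2 and 4 then ensure that, at the start of each step $n$, the agents occupy distinct slots and each active agent is in $Q(z_i^n)$.

**Tracking and workspace.** During the opening move, $y_i$ is within $5\rho/4$ of $\gamma_i(0)$.

Now consider step $n$ and an agent that either is active at its start or halted in step $n-1$. Throughout this step, its virtual position is within $5\rho/4$ of $z_i^n$. By (4),

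$$
\|y_i-\gamma_i(s_{\lfloor n/6\rfloor})\|\le9\rho/4 . \tag{9}
$$

If the agent halted in step $n-1$ or $n$, then (9) holds at every point of its station. It therefore persists, with the same guide parameter, for the rest of the run.

By (8), (9) and Lemma 2, the position reference stays within $13\rho/4$ of $\mathcal B(0,R-a)$. Lemma 1 thus applies. It gives specification 5 and

$$
\|p_i-\Psi(y_i)\|\le r/2 . \tag{10}
$$

Hence $p_i$ is within $4\rho$ of the guide point in (9), and $\|p_i\|\le R-a+4\rho<R-r$.

**Locality.** Agents in equal or face-adjacent stations are physically less than $4\rho<d$ apart. All requesters of a station come from one adjacent station. Rules 2 and 4 therefore use only messages within range. The obstacles that affect $\Psi$ near $y_i$ have centers within $6\rho<a$ of $p_i$, so they are detected.

**Links.** Let $\{i,j\}\in\mathcal E$. Whenever (9) holds for both agents with the same guide parameter, Lemma 2 gives

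$$
\|p_i-p_j\|\le d-\tfrac34\varepsilon+8\rho<d .
$$

This covers the opening move and all steps up to and including the first step $n$ in which either agent halts. If there is a step $n+1$, the two agents are within range at its start. By rule 1, both have halted by that step. Then (9), taken at step $n+1$, holds for both until the end of the run.

**Collisions between agents.** We show that the virtual positions are always $b/3$-separated.

- In the opening move, each $y_i$ stays within $5\rho/4$ of $p_i^0$, and these points are $20\rho$-separated.
- In the first move of a step, the admitted agents translate rigidly. An admitted and a resting agent start at distinct points of $\Lambda$, so they differ by at least $b$ in some coordinate. That difference changes by at most $b/2$.
- In the second move, the admitted agents again translate rigidly. Two coordinates of each admitted agent stay at distance $b/2$ from the coordinate values of $\Lambda$, and the resting agents lie on $\Lambda$.
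- In the third move, the agents of a station start $b/2$-separated. By Property 2, they stay $b/\sqrt8$-separated. They also stay in their station, and distinct stations are at least $3\rho/4$ apart.
- In the final step, the agents active at its start stay within $5\rho/4$ of their goals, which are $20\rho$-separated. By rule 1, an agent that moves starts at physical distance at least $d>20\rho$ from every agent that halted in an earlier step. The corresponding virtual distance starts at $17\rho$ or more and changes by at most $5\rho/4$. Resting agents occupy distinct slots.

By (8) and (10), $\|p_i-p_j\|\ge b/6-r\ge3r$.

**Obstacles.** Except while it moves in the opening move or the final step, $y_i$ has two coordinates within $\rho/8$ of $\rho\mathbb Z$. Hence $\|y_i-c_o\|\ge\frac{3\sqrt2}8\rho>\rho/2$. In the two exceptional cases, $y_i$ is within $5\rho/4$ of some $p_i^\nu$, and again $\|y_i-c_o\|>\rho/2$. By (8), (10) and $\rho\ge96r$,

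$$
\|p_i-o\|\ge\frac\rho4-\frac r2>\frac\rho5+r=\frac a{100}+r .
$$

This proves item 1 of Theorem 1 for one run. Resting and backward replay visit only virtual configurations already checked, and (10) holds throughout. The same conclusions therefore hold for the repeated protocol. ∎

## Appendix F. Convergence Analysis

Suppose that some agent halts. The first halt is caused by rule 2, at some step $n$ and some station $Q(z)$. More than $m^3$ agents then satisfy $z_j^n=z$ or $z_j^{n+1}=z$. By (4), their guides at $s_{\lfloor n/6\rfloor}$ are all within $\rho$ of $z$, so these agents are crowded.

Hence the run succeeds whenever no agent is crowded. This event depends on the fields and not on the disturbances. After a successful run, the position references equal $\Psi(p_i^1)=p_i^1$, and Lemma 1 gives the asserted convergence.

**Item 2.** Take $k=\lceil\log_3(10^6N^8/\delta)\rceil\le K\ln(N/\delta)$. We have $m\ge a/(3840r)$ and $A=KL^4(d/\varepsilon)^3$. For $K_0$ large enough, (6) therefore gives $m^3\ge3Ak$. By Lemma 4 and $\Gamma\le N$, the probability that some agent is crowded is at most $\delta$.

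**Item 3.** Whether agent $i$ is crowded is determined by the coefficients that affect $F^\nu(p_j^\nu)$ for $j\in I_i$ and $\nu=0,1$. Each coefficient affects a set of diameter at most $2\sqrt3h_L\le D$.

Suppose that the crowding events of $i$ and $i'$ share a coefficient. Then some $j\in I_i$ and $j'\in I_{i'}$ have their starts, or their goals, within $D$ of each other. In either case their starts are within $3D$, so $\|p_i^0-p_{i'}^0\|\le13D$. By Property 1, each crowding event shares coefficients with at most $(27\Gamma)^3$ of these events.

Take $k=\lceil\log_3(3\cdot10^6\cdot27^3\,\Gamma^{10})\rceil\le KL$. For $K_0$ large enough, (7) gives $m^3\ge3Ak$. By Lemma 4 and Property 3, no agent is crowded with positive probability.

**Item 4.** In a connected link graph, $N$ relay periods inform every agent of any halt. All agents therefore agree on whether to repeat. Every run starts from the same virtual formation with independent fields, so its conditional probability of success is bounded below by a fixed positive number. Some run succeeds almost surely.

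A failed run, together with its relay phase and replay, takes time $2T+N\tau$. For $\delta=1/N$, the expected number of failed runs is at most $\sum_{k\ge1}N^{-k}\le2/N$. The expected completion time is thus at most $T+\frac2N(2T+N\tau)\le4T$. ∎

## Appendix G. Proof of Lemma 5

Regard $G\times G$ as a six-dimensional grid graph with $n^6$ vertices. Consider adjacent vertices, say $(\alpha,\omega)$ and $(\alpha',\omega)$. Choose $\alpha''$ at distance $a$ from both $\alpha$ and $\alpha'$, and choose $\omega''$ at distance $a$ from $\omega$. The pair $(\alpha'',\omega'')$ is in the domain of the rule, and it could be linked to each of the two vertices. Hence the paths of adjacent vertices are always within $2d$ of each other.

Partition $\mathbb R^3$ into half-open cubes of side $2d$. Call two cubes *close* if their closures meet. Each cube is close to 27 cubes, itself included. At every parameter, adjacent vertices are mapped to close cubes. The grid has diameter less than $6n$, so at most $(13n)^3$ cubes are occupied.

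Choose parameters $0=t_0<\dots<t_{k_*}=3$ such that every path moves by at most $2d$ between consecutive ones. Call a set of pairs a *matching* if its starts are distinct and its goals are distinct. Let $M$ be the largest size of a matching mapped to one cube at one parameter $t_k$. Suppose, for a contradiction, that $M<n/2000$.

*Types.* For each $k$ and each cube, choose a maximal matching among the pairs mapped to that cube at $t_k$. *Mark* its starts and goals in that cube. By maximality, every pair mapped to the cube has its start or its goal marked there. A pair has *type 0* at index $k$ if its start is marked in its own cube. Otherwise it has *type 1*, and its goal is marked there.

Call $(\alpha,\omega)$ *$(k,k')$-mixed* if $\alpha$ is marked in some cube at index $k$ and $\omega$ is marked in a close cube at index $k'$. For fixed $k$ and $k'$, the number of mixed pairs is at most

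$$
X=27(13n)^3M^2<n^5/64 .
$$

*A balanced index.* At index $0$, the cube of a pair is determined by its start. So at most $Mn^3<n^6/4$ pairs have type 1. Likewise, at index $k_*$ fewer than $n^6/4$ pairs have type 0.

A pair that has type 0 at $k$ and type 1 at $k+1$ is $(k,k+1)$-mixed. The number of pairs of type 0 therefore falls by at most $X$ from one index to the next. Hence there is an index $k$ at which each type has at least $n^6/4$ pairs.

*The boundary between the types.* At this index, there are at least $3n^{12}/16$ ways to choose a vertex of type 0 and a vertex of type 1. Join the first to the second by the grid path that corrects the six coordinates in order. Any grid edge lies on at most $n^7$ of these paths. So at least $3n^5/16$ edges join vertices of different types.

Take such an edge, with $(\alpha,\omega)$ of type 0 and $(\alpha',\omega')$ of type 1. The pair $(\alpha,\omega')$ is $(k,k)$-mixed. It is also an endpoint of the edge, since either $\alpha=\alpha'$ or $\omega=\omega'$. Each vertex has at most 12 edges, so $3n^5/16\le12X$. This contradicts $X<n^5/64$. ∎

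## Appendix H. Proof of Theorem 2

A guide rule does not see the link set. The instances below may therefore be given any link set allowed by Assumption 2, including the empty one.

For item 1, apply Lemma 5 with $n=2000N$, and use $N$ of the resulting pairs as starts and goals.

For item 2, let $n$ be the largest integer with $n^{3n+3}\le N$. Then $n=(\frac13+o(1))\ln N/\ln\ln N$, so $D=4na\le a\ln N$ for large $N$. Place $n^{3n}$ translates of $a\{1,\dots,n\}^3$ in $\mathcal B(0,R-2a)$, at mutual distance at least $a$. Start one agent at each of their points. In each translate, assign the goals by an independent uniformly random permutation of its points. Give the remaining agents separated starts elsewhere, with goals equal to their starts.

Fix a deterministic rule. In each translate, Lemma 5 provides a matching of exactly $\lceil n/2000\rceil\le n$ pairs whose paths meet in one cube. The random permutation contains that matching with probability at least $n^{-3n}$. This happens in at least one translate with probability at least

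$$
1-(1-n^{-3n})^{n^{3n}}>\tfrac12 .
$$

Now average over the randomized rule. Since there are finitely many choices of the permutations, one of them produces the event with probability at least $1/2$ over the rule. This proves item 2.

Finally, suppose that $M$ guides meet in a cube of side $2d$ and the agents follow them without collisions. At some instant, a cube of side $6d$ then contains $M$ disjoint balls of radius $r$. Comparing volumes gives $d/r\ge M^{1/3}/4$, and both consequences follow. ∎
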